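# The Optimal Regret Coefficient for Edge-Cloud Collaborative Continuous Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Training on data streams at the network edge requires two online decisions under one budget: when to aggregate models and where to process data. The EdgeC3 framework of Lin et al. states a regret bound of $\mathcal O(\sqrt{K\log K}+\varsigma T)$ for $T$ slots and $K$ rounds, with a tunable $\varsigma<1$. This paper determines the smallest possible coefficient of $T$, for every network size and every limit on the round length. The coefficient is a sum of single-node quantities, and it is positive once rounds may last two slots. A two-timescale algorithm attains it with an $\mathcal O(\sqrt T)$ remainder and never exceeds the budget. A version that solves one convex program per slot has coefficient at most $e^{-\pi/2}\approx0.208$ times the range of the data penalty, whereas the offloading rule of EdgeC3 can lose almost the whole range. With another tuning, its penalty is at most twice the offline optimum plus $\mathcal O(\sqrt T)$. Both constants are best possible over all round lengths when inputs are i.i.d. across blocks of slots.**

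## I. Introduction

Cameras, vehicles and sensors often produce more training data than they can process. Moving samples to other nodes and synchronizing models both reduce the training error, but they draw on the same budget. Lin et al. [1] formulated this trade-off as the online minimization of an error bound. Their algorithm, EdgeC3, chooses round lengths with a bandit method and offloads data by drift-plus-penalty. Their main result [1, Theorem 2] states a regret of $\mathcal O(\sqrt{K\log K}+\varsigma T)$ against an offline optimum that knows all inputs. They add that a suitable limit on the round length makes $\varsigma$ vanish.

Three features make a sharp guarantee difficult. 1) The error bound charges each node for the smallest batch it has processed in the current round, so decisions have lasting effects. 2) Nodes compete for data and links. 3) The budget must be paced under an unknown input distribution. We keep the objective and the benchmark of [1] and make the following **technical contributions**.

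First, we identify the coefficient that governs the regret. Let $G$ be the range of the data-dependent penalty in one slot. As rounds become longer, the coefficient increases to a limit given by a differential equation. This limit is at most $e^{-\pi/2}G$ (Theorem 1).

Second, we give a two-timescale algorithm that attains the coefficient, up to $\mathcal O(\sqrt T)$, under a hard budget (Theorem 2). It has two offloading rules. A minimax rule attains the exact coefficient, and an efficient proximal rule attains its limit. In contrast, the offloading rule of [1] can have a coefficient arbitrarily close to $G$, even on i.i.d. inputs.

Third, we prove a matching lower bound for all online algorithms (Theorem 3). The two bounds determine the whole trade-off between a multiplicative factor $\alpha\in[1,2]$ and the linear term, which disappears at $\alpha=2$.

## II. Related Work

Earlier work falls into three groups.

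**Online control of edge learning.** The closest work is EdgeC3 [1], which builds on Lyapunov optimization [3]. Our comparisons concern the statements in [1]. We have not examined its technical report or its journal extension [2]. Zhao and Liang [4] obtain sublinear regret and sublinear budget violation for data admission in streaming federated learning. They use a different error bound and a fixed number of local steps.

**Online allocation under budgets.** Dual descent achieves $\mathcal O(\sqrt T)$ regret when the objective separates over slots [5]. Shen et al. [6] add a configuration choice before each request. Liu, Koksal and Shi [7] study two timescales with a finite Markov state and compare with a fixed policy. These results do not cover a penalty with memory and a comparator that sees the future. Our budget control follows [3], [5], and re-estimation at doubling times follows [8].

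**Competitive analysis and maximal inequalities.** Regularization and primal-dual methods are established tools for online covering [9], [10]. Differential equations characterize optimal ratios in several allocation problems [11]–[13], and our proximal rule belongs to this line. It spreads prices over the remaining slots as the average-rate rule of [14] spreads work. Our minimax rule uses the relaxation method of [15]. The constant 2 is that of the Hardy–Knopp inequality with exponent $-1$ [16]. Our extremal filtration is a discrete form of the one of Dubins and Gilat [17], and sharp additive gaps for martingale maxima appear in [18]. Our potential has the Azéma–Yor form [19] used in pathwise proofs of Doob's inequality [20]. What we add is an exact reduction of the coupled, budgeted problem to a single-node inequality, together with the resulting constants and algorithms.

## III. System Model

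We recall the model of [1]. Write $[n]=\{1,\dots,n\}$ and $\bar\tau=\tau_{max}$.

### A. System architecture

The $U$ nodes consist of at least one device, at least one edge server, and a cloud.

*1) Offloading:* In slot $t$, device $i$ collects $D_i(t)$ samples, assigns $x_{iu}$ of them to node $u$, and discards the rest. Node $u$ processes $H_u(x)=\sum_i x_{iu}$ samples. With link capacities $\Psi_{iu}(t)$ and node capacities $\Phi_u(t)$, the feasible set is

$$\mathcal X_t=\Big\{x\ge0:\ \sum_u x_{iu}\le D_i(t),\ \ x_{iu}\le\Psi_{iu}(t),\ \ a\le H_u(x)\le\Phi_u(t)\Big\}.\tag{1}$$

We have added a minimum batch size $a>0$, because the objective of [1] is infinite at $H_u=0$.

*2) Costs:* Processing and transmission cost $c_t(x)=\sum_{i,u}(\phi_u(t)+\psi_{iu}(t))x_{iu}$. The slots are divided into rounds of length at most $\bar\tau$. Aggregation takes place in the last slot of a round and costs $C_{co}(t)$, the sum of the nodes' upload costs. A round cut short by the horizon has no aggregation. Let $c(t)$ be the total cost of slot $t$. The budget is $C=bT$.

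The input $\omega_t$ lists these nonnegative data sizes, capacities and prices. The controller announces the length of a round before seeing its inputs, and chooses $x_t$ after seeing $\omega_t$.

### B. Training penalty

The objective of [1] charges node $u$ the maximum of $\theta(\gamma_u/\sqrt{H_u}+\Lambda_u)^2$ over the elapsed slots of the current round. We treat $\theta,\gamma_u>0$ and $\Lambda_u\ge0$ as known constants. Let $M_u(t)$ be the smallest batch of node $u$ in those slots, including slot $t$. After removing terms that no decision affects, the penalty in the $j$th slot of a round is

$$p(t)=\sum_u g_u(M_u(t))+d_j,\qquad g_u(H)=\theta\Big(\frac{\gamma_u^2}{H}+\frac{2\gamma_u\Lambda_u}{\sqrt H}\Big).\tag{2}$$

Here $d_j$ accounts for the drift of the local models. Any known $d_j\ge0$ are allowed. Put $G=\sum_u g_u(a)$ and $\bar p=G+\max_{j\le\bar\tau}d_j$. For $\alpha\in[1,2]$, let $p_\alpha(t)$ be (2) with each $g_u$ multiplied by $\alpha$.

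## IV. Problem Formulation and Analysis

This section defines the regret coefficient, states the control problem, and explains its difficulties. Proofs are in the Appendix.

### A. The Regret Coefficient

For $h\in[a,\infty)^\tau$, let $F_g(h)=\sum_{j=1}^\tau g(\min_{r\le j}h_r)$. For $g=g_u$, this function is convex and nonincreasing.

**Definition 1.** A *forecasting model* is a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_\tau$ and a random vector $Y\in[a,\infty)^\tau$, which need not be adapted. Its forecast is $\hat Y_j=\mathbb E[Y_j\mid\mathcal F_j]$. Taking the supremum over all such models, define

$$\varsigma_{\alpha,\tau}(g)=\sup\frac1\tau\,\mathbb E\big[F_g(\hat Y)-\alpha F_g(Y)\big],\qquad \varsigma_{\alpha,\tau}=\sum_u\varsigma_{\alpha,\tau}(g_u).\tag{3}$$

Thus $\varsigma_{1,\tau}(g)$ measures what one node can lose by following a forecast of the offline batch sizes. To evaluate it for long rounds, consider

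$$\mu'(y)=\frac{\alpha g''(y)\,(y-\mu(y))}{|g'(\mu(y))|},\qquad\mu(a)=a.\tag{4}$$

**Lemma 1.** *Let $g=g_u$. Equation (4) has a unique solution on $[a,\infty)$, which increases strictly to a limit $\mu_\infty\le\infty$. Put $\kappa=g(\mu_\infty)$, where $g(\infty)=0$. Define $R=0$ on $[\mu_\infty,\infty)$ and*

$$R(\mu(y))=\kappa-g(\mu(y))+\alpha g(y)+\alpha g'(y)(\mu(y)-y).\tag{5}$$

*(i) $R$ is convex and continuously differentiable, $R(\infty)=R'(\infty)=0$, and*

$$g(M)+R(M)+R'(M)(z-M)\le\alpha g(z)+\kappa\qquad(M,z\ge a).\tag{6}$$

*(ii) Let $(R,\kappa)$ be any pair with the properties in (i). For $h,z\in[a,\infty)^\tau$, put $M_0=\infty$, $M_j=\min_{r\le j}h_r$, and $\nu_j=(\tau-j+1)(R'(M_{j-1})-R'(M_j))$. Then*

$$F_g(h)+\sum_j\nu_j(h_j-z_j)\le\alpha F_g(z)+\tau\kappa.\tag{7}$$

Write $(R_u,\kappa_u)$ for the pair of node $u$, and set $\varsigma_{\alpha,\infty}=\sum_u\kappa_u$.

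**Theorem 1.** *(Size of the coefficient.)*

*(a) $\varsigma_{\alpha,\tau}$ is nonnegative and nondecreasing in $\tau$. Moreover, $\varsigma_{1,1}=0<\varsigma_{1,2}$, and*

$$\varsigma_{\alpha,\infty}-3G/\sqrt\tau\le\varsigma_{\alpha,\tau}\le\varsigma_{\alpha,\infty}.$$

*(b) For $\alpha<2$, let $\chi(\alpha)=\exp(-2r\arctan r)$ with $r=\sqrt{\alpha/(2-\alpha)}$, and let $\chi(2)=0$. Then $\varsigma_{\alpha,\infty}\le\chi(\alpha)G$, with equality if all $\Lambda_u=0$. In particular, $\chi(1)=e^{-\pi/2}$.*

*(c) For $\alpha=2$, the pair $(g_u/2,\,0)$ also has the properties in Lemma 1(i).*

### B. Problem Formulation

The goal is to minimize $\sum_{t\le T}p(t)$ subject to $x_t\in\mathcal X_t$ and $\sum_{t\le T}c(t)\le bT$. The *$\tau$-grid* is the partition of time into the intervals $((k-1)\tau,k\tau]$.

As in [1, Theorem 2], the offline optimum sees all inputs and selects one period $\tau^*\in[\bar\tau]$ and all offloading decisions. Let $\mathrm{OPT}_\alpha$ be the least value of $\sum_t p_\alpha(t)$ that it can reach within the budget. Define

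$$\mathrm{Regret}_\alpha=\mathbb E\Big[\sum_{t\le T}p(t)-\mathrm{OPT}_\alpha\Big].\tag{8}$$

Then $\mathrm{Regret}_1$ is the regret of [1], and $\mathrm{OPT}_\alpha\le\alpha\,\mathrm{OPT}_1$. The statement in [1] specifies no input law. We use the following conditions.

**Assumption 1.** *Consecutive blocks of $m$ inputs are i.i.d. Their law is unknown, and arbitrary dependence within a block is allowed.*

**Assumption 2.** *There are constants $0<\xi\le b\le\bar c$ for which the following holds almost surely. Each $\mathcal X_t$ is nonempty, and $c_t(x)+C_{co}(t)\le\bar c$ on it. The fallback policy, which uses the $\bar\tau$-grid and the cheapest feasible $x_t$, costs at most $(b-\xi)\bar\tau$ per round.*

The case $m=1$ is the i.i.d. setting of Lyapunov analysis. Assumption 2 is a Slater condition. The controller knows $T,b,m,\xi,\bar c$. Throughout, $T\ge3\bar\tau\bar c/\xi$, so the fallback policy meets the budget.

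### C. Algorithmic Challenges

*1) Myopic offloading:* EdgeC3 minimizes $Vp(t)$ plus a queue-weighted cost in each slot. This ignores the effect of a small batch on later slots.

**Proposition 1.** *For each integer $k\ge2$, there is an instance satisfying Assumptions 1 and 2, with $m=1$ and $G=1$, on which this rule has regret at least $(1-4/\sqrt k)T-\mathcal O(1)$. This holds with the optimal period $\tau^*$ and every $V>0$.*

Hence the $\mathcal O(T/V)$ bound of [1, Lemma 2] does not hold in general for the penalty (2).

*2) Value of foresight:* Changing the algorithm cannot remove the linear term, even for i.i.d. inputs.

**Proposition 2.** *There is an instance satisfying Assumptions 1 and 2, with $m=1$ and $\bar\tau=2$, on which every online algorithm that meets the budget has $\mathrm{Regret}_1\ge T/500-\mathcal O(1)$.*

The quantity to optimize is therefore the coefficient of $T$.

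## V. Two-timescale Online Algorithm Design

The two timescales communicate through a budget price $\lambda\in[0,\bar\lambda]$, where $\bar\lambda=\bar p/\xi$. Put $B=\bar\lambda\bar c\ge\bar p$. For a round occupying an interval $I$, define

$$L_I^\alpha(x,\lambda)=\sum_{t\in I}\big[p_\alpha(t)+\lambda(c(t)-b)\big],\qquad W_I(\lambda)=\min_xL_I^\alpha(x,\lambda).$$

### A. Longer-timescale control: choosing the period

The inputs do not depend on our decisions, so every period can be evaluated on past data. Let $S_{\tau,n}(\lambda)$ be the sum of $W_I(\lambda)$ over the intervals of the $\tau$-grid contained in $[n]$. When $n$ is a power of two, compute

$$\hat\tau_n\in\arg\min_{\tau\in[\bar\tau]}\ \max_{0\le\lambda\le\bar\lambda}S_{\tau,n}(\lambda).\tag{9}$$

Over the horizon, this takes $\mathcal O(\bar\tau\log T)$ convex problems of polynomial size.

The price is a scaled and capped virtual queue. It starts at $\lambda_1=0$. After round $k$, which occupies $I_k$, it becomes

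$$\lambda_{k+1}=\Pi_{[0,\bar\lambda]}\Big(\lambda_k+\frac{y_k}{V}\Big),\qquad y_k=\sum_{t\in I_k}(c(t)-b),\qquad V=\frac{\bar c\sqrt{m\bar\tau T}}{\bar\lambda},\tag{10}$$

where $\Pi$ denotes projection.

### B. Finer-timescale control: choosing the offloading

Fix a round $I$ of length $\tau$ with price $\lambda$, and number its slots $1,\dots,\tau$.

*1) Proximal rule:* Let $\Delta_u(H,M)=\int_H^\infty[R_u'(M)-R_u'(z)]^+dz$. This is the Bregman divergence of $R_u$ when $H<M$, and zero otherwise. Let $M_{u,j-1}$ be the smallest earlier batch of node $u$ in the round, with $M_{u,0}=\infty$. In slot $j$, solve

$$x_j\in\arg\min_{x\in\mathcal X_j}\ \lambda c_j(x)+(\tau-j+1)\sum_u\Delta_u\big(H_u(x),M_{u,j-1}\big).\tag{11}$$

This convex program has the same variables as the per-slot problem of EdgeC3. The functions $R_u$ are computed once, and for $\alpha=2$ one may use $g_u/2$. We assume that all optimization problems are solved exactly.

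*2) Minimax rule:* For two decision sequences $x,z$, let $\mathcal E(x,z)=L_I^1(x,\lambda)-L_I^\alpha(z,\lambda)$. Applying $H_u$ slot by slot,

$$\mathcal E(x,z)=\sum_u\big[F_{g_u}(H_u(x))-\alpha F_{g_u}(H_u(z))\big]+\lambda\sum_j\big[c_j(x_j)-c_j(z_j)\big].\tag{12}$$

Given the first $j$ inputs and decisions, a *$j$-scenario* consists of:

- a finite probability space with a filtration $\mathcal F_{j+1}\subseteq\dots\subseteq\mathcal F_\tau$;
- adapted inputs $\omega_{j+1},\dots,\omega_\tau$ with nonempty feasible sets;
- random decisions $z_r\in\mathcal X_r$ for all $r\in[\tau]$, not necessarily adapted.

Complete $x$ by setting $x_r=\mathbb E[z_r\mid\mathcal F_r]\in\mathcal X_r$ for $r>j$. The *value* of the scenario is $\mathbb E\,\mathcal E(x,z)$. Let $\Gamma_j$ be the supremum of these values. The minimax rule chooses $x_j\in\mathcal X_j$ to minimize $\Gamma_j$. We do not claim that this rule is efficient.

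**Algorithm 1: Procedure at the controller**

At the start of each round, let $s$ be the number of elapsed slots and $C_s$ the cost so far.

1. If $C_s+(b-\xi)(T-s)+3\bar\tau\bar c>bT$, switch permanently to the fallback: use the cheapest decisions and end rounds at multiples of $\bar\tau$.
2. Otherwise, if $s=0$, announce a round of length one. If $s>0$, let $n$ be the largest power of two with $n\le s$. Announce a round ending at the first multiple of $\hat\tau_n$ after $s$.
3. Offload by the chosen rule in each slot. Then aggregate and apply (10).

### C. Theoretical analysis

An offloading rule has *slack* $\varsigma$ if, for every round of length at most $\bar\tau$, every input sequence and every $\lambda\ge0$, its decisions satisfy

$$L_I^1(x,\lambda)\le W_I(\lambda)+\varsigma|I|.\tag{13}$$

The cost has the same weight on both sides. This is what allows a comparison with the offline optimum at the same budget.

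**Lemma 2.** *The minimax rule has slack $\varsigma_{\alpha,\bar\tau}$. The proximal rule has slack $\varsigma_{\alpha,\infty}$.*

**Theorem 2.** *(Regret.) Under Assumptions 1 and 2, Algorithm 1 meets the budget almost surely, and*

$$\mathrm{Regret}_\alpha\le\varsigma T+\mathcal O\Big(B\sqrt{m\bar\tau T\log(2\bar\tau)}\Big)\tag{14}$$

*with an absolute hidden constant. Here $\varsigma=\varsigma_{\alpha,\bar\tau}$ for the minimax rule, and $\varsigma=\varsigma_{\alpha,\infty}\le\chi(\alpha)G$ for the proximal rule. In particular, the proximal rule with $\alpha=1$ and $\alpha=2$ gives, respectively,*

$$\mathrm{Regret}_1\le e^{-\pi/2}GT+\mathcal O(\sqrt T),\qquad \mathbb E\sum_tp(t)\le2\,\mathbb E\,\mathrm{OPT}_1+\mathcal O(\sqrt T).$$

The second guarantee is the more informative one when typical batches are much larger than $a$.

The proof uses the offloading rule only through (13). It therefore also covers the memoryless variant of (2), in which $M_u(t)$ is replaced by the current batch size. There, per-slot minimization has slack zero for $\alpha=1$, and (14) gives $\mathcal O(\sqrt T)$ regret under a hard budget.

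## VI. A Matching Lower Bound

**Theorem 3.** *Fix the nodes, the penalty (2), $\bar\tau$, $\alpha\in[1,2]$, and $\epsilon>0$. There are a budget rate $b$ and a finitely supported input law satisfying Assumptions 1 and 2, with $m=\bar\tau$, on which every online algorithm with expected cost at most $bT$ has*

$$\mathrm{Regret}_\alpha\ge(\varsigma_{\alpha,\bar\tau}-\epsilon)T-\mathcal O(1).$$

*The algorithm may be randomized and may know the input law.*

Together, Theorems 2 and 3 give, for every $\bar\tau$,

$$\sup_{\text{instances}}\ \inf_{\text{algorithms}}\ \limsup_{T\to\infty}\frac{\mathrm{Regret}_\alpha}{T}=\varsigma_{\alpha,\bar\tau}.$$

By Theorem 1, the coefficient of the proximal rule is within $3G/\sqrt{\bar\tau}$ of this value.

To see that the two constants are sharp, take all $\Lambda_u=0$ and let $\bar\tau$ grow. Then $\varsigma_{1,\bar\tau}\to e^{-\pi/2}G$. For each $\alpha<2$, the coefficient $\varsigma_{\alpha,\bar\tau}$ is eventually positive. Also $\mathrm{OPT}_\alpha\ge\alpha\,\mathrm{OPT}_1-T\max_jd_j$. So when the $d_j$ are small enough, no online algorithm guarantees a penalty of $\alpha\,\mathbb E\,\mathrm{OPT}_1+o(T)$.

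## VII. Concluding Remarks and Future Work

We determined the optimal linear term in the regret of the EdgeC3 problem and attained it under a hard budget. Three questions remain open. The first is an efficient rule with the exact coefficient for short rounds. The second is the exact coefficient when individual slots are i.i.d., since Theorem 3 uses dependence within blocks and Proposition 2 shows only positivity. The third is the optimal order of the remainder in (14). Our guarantees concern the error-bound objective of [1], and we have not evaluated test accuracy experimentally.

## Appendix

### A. Proof of Lemma 1

We have $g'<0<g''$ and $g(\infty)=0$. The right side of (4) is locally Lipschitz in $\mu$. Wherever $\mu(y)=y$, the derivative of $y-\mu(y)$ is 1. Hence $a<\mu(y)<y$ and $\mu'(y)>0$ for $y>a$, and the solution exists for all $y\ge a$.

*(i)* Differentiating (5) and using (4) gives

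$$\frac{d}{dy}R(\mu)=-g'(\mu)\mu'+\alpha g''(y)(\mu-y)+\alpha g'(y)\mu'=\alpha g'(y)\mu'.$$

So $R'(\mu(y))=\alpha g'(y)$, which is continuous and increasing in $y$. Since $yg'(y)\to0$, both $R(\mu(y))$ and $R'(\mu(y))$ tend to zero as $y\to\infty$. This proves the regularity claims. They imply $R\ge0$ and $R'\le0$.

For $M=\mu(y)$, the left side of (6) equals $\kappa+\alpha[g(y)+g'(y)(z-y)]$, so (6) follows from the convexity of $g$. For $M\ge\mu_\infty$, the left side is $g(M)\le\kappa$.

*(ii)* Let $\delta_r=R'(M_{r-1})-R'(M_r)\ge0$ and $Z_j=\min_{r\le j}z_r$. If $\delta_r>0$, then $h_r=M_r$. Therefore

$$\sum_j\nu_j(h_j-z_j)=\sum_j\sum_{r\le j}\delta_r(M_r-z_r)\le\sum_j\sum_{r\le j}\delta_r(M_r-Z_j).$$

Let $A(M)=R(M)-MR'(M)$. Since $R\ge0$, we have $\delta_1M_1\le A(M_1)$. For $r\ge2$, convexity gives

$$A(M_r)-A(M_{r-1})-\delta_rM_r=R(M_r)-R(M_{r-1})-R'(M_{r-1})(M_r-M_{r-1})\ge0.$$

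Also $\sum_{r\le j}\delta_r=-R'(M_j)$. So the $j$th inner sum is at most $R(M_j)+R'(M_j)(Z_j-M_j)$. By (6), this is at most $\alpha g(Z_j)+\kappa-g(M_j)$. Summing over $j$ proves (7). ∎

### B. Proof of Theorem 1

It suffices to treat one node, with $g=g_u$.

*Elementary claims in (a).* A constant $Y$ tending to infinity shows nonnegativity. For monotonicity, take any model and the index $j$ with the largest expected summand in (3). Repeating $(Y_j,\mathcal F_j)$ adds a copy of that summand and changes no other, so the average does not decrease. Jensen's inequality gives $\varsigma_{1,1}=0$.

For $\tau=2$, let $Y_1=Y_2=2a\pm\delta$ with equal probabilities, with $\mathcal F_1$ trivial and $\mathcal F_2$ revealing the sign. The expectation in (3) is $|g'(2a)|\delta/2-\mathcal O(\delta^2)$, which is positive for small $\delta$.

*Upper bound in (a).* Apply (7) with $h=\hat Y$ and $z=Y$. Each $\nu_j$ is $\mathcal F_j$-measurable, so $\mathbb E[\nu_j(\hat Y_j-Y_j)]=0$. Thus $\varsigma_{\alpha,\tau}(g)\le\kappa$.

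*Lower bound in (a).* Let $n=\lceil\sqrt\tau\rceil$, and choose $y_0>a$ with $R(\mu(y_0))\le g(a)/n$. Consider the distribution on $[a,y_0]$, with an atom at $a$, whose distribution function is

$$P(y)=\exp\Big(-\int_y^{y_0}\frac{\alpha g''(z)}{|g'(\mu(z))|}\,dz\Big).$$

By (4), $P'\cdot(y-\mu)=P\mu'$. Combining this with (5) and $R'(\mu)=\alpha g'(y)$ yields

$$(P\mu)'=yP',\qquad \big[P\cdot(\kappa-R(\mu))\big]'=P'\cdot\big(g(\mu)-\alpha g(y)\big).$$

Let $q$ be the quantile function of $P$, and put $\bar q(s)=s^{-1}\int_0^sq$. The first identity and $\mu(a)=a$ give $\bar q(s)=\mu(q(s))$. The second identity and $\kappa-R(a)=(1-\alpha)g(a)$ give

$$\int_0^1\big[g(\bar q(s))-\alpha g(q(s))\big]ds=\kappa-R(\mu(y_0))\ge\kappa-g(a)/n.$$

Let $J$ be uniform on $[n]$. Set every $Y_j$ equal to $n\int_{(J-1)/n}^{J/n}q$, and let $\mathcal F_j$ be generated by $\max\{J,n+1-j\}$. At $j=n+1-J$, the forecast is $\bar q(J/n)$. So for all $j\ge n$, the running minimum of the forecasts is at most $\bar q(J/n)$.

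The function $g\circ\bar q$ is monotone with values in $[0,g(a)]$, so $\mathbb E\,g(\bar q(J/n))\ge\int_0^1 g(\bar q)-g(a)/n$. Jensen's inequality gives $\mathbb E\,g(Y_j)\le\int_0^1 g(q)$. Hence

$$\varsigma_{\alpha,\tau}(g)\ge\kappa-\frac{2g(a)}n-\frac{(n-1)g(a)}\tau\ge\kappa-\frac{3g(a)}{\sqrt\tau}.$$

*(b)* First let $g(H)=1/H$ and $v=\mu/y$. Equation (4) gives

$$yv'=-v\big(1-2\alpha v(1-v)\big),\qquad y\mu'/\mu=2\alpha v(1-v).$$

If $\alpha<2$, then $1-2\alpha v(1-v)\ge1-\alpha/2>0$, so $v$ decreases from 1 to 0. The symmetry $v\mapsto1-v$ and the substitution $w=2v-1$ give

$$\ln\frac{\mu_\infty}a=\int_0^1\frac{2\alpha(1-v)\,dv}{1-2\alpha v(1-v)}=\int_{-1}^1\frac{\alpha\,dw}{2-\alpha+\alpha w^2}=2r\arctan r.$$

If $\alpha=2$, then $v$ stays above the equilibrium $1/2$, so $\mu_\infty=\infty$. In both cases $\kappa=\chi(\alpha)/a$. This proves the equality case.

Next, $H^{-1/2}=\pi^{-1}\int_0^\infty s^{-1/2}(H+s)^{-1}ds$. Thus $g_u$ is a nonnegative mixture of the functions $1/(H+s)$ with $s\ge0$. Replacing $Y$ by $Y+s$ in (3) and using (a) shows that the coefficient of $1/(H+s)$ is at most $\chi(\alpha)/(a+s)$. The expectation in (3) is linear in $g$, so $\varsigma_{\alpha,\tau}(g_u)\le\chi(\alpha)g_u(a)$. Now let $\tau\to\infty$.

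*(c)* For $g=1/H$, $R=g/2$, $\kappa=0$ and $\alpha=2$, inequality (6) is equivalent to $(z-2M)^2\ge0$. Shifts and nonnegative mixtures preserve (6). The other properties are immediate. ∎

### C. Proofs of Propositions 1 and 2

In all our constructions, device links are free, and $C_{co}$ is set through the uplink price of an edge server. Edge servers generate no data, so this price does not affect $c_t$.

*Proposition 1.* Take $k$ core nodes and $k^2$ outer nodes, with $a=1$ and $g_u(H)=1/(UH)$. Let $\delta=k^{-1/2}$, $\bar\tau=k^3$, and $\Phi_u=1+(k+1)\delta$. Processing is free, $C_{co}=1$, and $1/\bar\tau<b<1/(\bar\tau-1)$. Then Assumption 2 holds, and $\tau^*=\bar\tau$ for large $T$.

In each slot, draw an outer node $J$ uniformly. One device has $(k+1)(1+\delta)$ samples and can reach only the core and $J$. A second device has ample data and can reach only the other outer nodes. There are no other data.

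The cost does not depend on $x$, so the rule minimizes $p(t)$. Suppose that all running minima are at least $1+\delta$, as they are when a round starts. By strict convexity, the unique best allocation of the first device gives $1+\delta$ to each of its $k+1$ nodes. The other outer nodes keep their running minima, or receive $\Phi_u$ in the first slot. So the supposition persists.

Each outer node therefore stays at $1+\delta$ from its first draw in the round, which takes $k^2$ slots in expectation. The mean data penalty per slot is at least $(1-1/k)/(1+\delta)$. On the other hand, it is always feasible to give 1 to each core node and $\Phi_u$ to each outer node. That plan has data penalty at most $1/k+\delta$. The difference is at least $1-4/\sqrt k$. ∎

We use the following observation here and in Appendix F. Suppose that a fixed-period plan has i.i.d. bounded round costs, with mean per slot below $b$. By Chebyshev's inequality, it exceeds the budget with probability $\mathcal O(1/T)$. Since $\mathrm{OPT}_\alpha\le2\bar pT$ always,

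$$\mathbb E\,\mathrm{OPT}_\alpha\le\mathbb E\Big[\sum_tp_\alpha(t)\text{ under the plan}\Big]+\mathcal O(1).\tag{15}$$

*Proposition 2.* Let $a=1$, with ample data and links. One node has $g=1/H$, capacity 6, and a processing price that is 0 or $1/16$ with equal probabilities. The other nodes have capacity 1 and price 0. Let $C_{co}=\sigma$ be a large constant.

Up to a constant, the penalty plus cost of a two-slot round is

$$1/H_1+1/\min\{H_1,H_2\}+\phi_1H_1+\phi_2H_2.$$

Suppose $\phi_1=1/16$. If $\phi_2=0$, this expression is at least $2/H_1+H_1/16$, and its minimum is $\sqrt2/2$. If $\phi_2=1/16$, it is at least $1/H_1+H_1/16+1/2$, and its minimum is 1. The offline mean is thus $(\sqrt2+2)/4$. An online choice of $H_1$ has mean at least

$$\frac3{2H_1}+\frac{H_1}{16}+\frac14\ge\frac{\sqrt6+1}4.$$

Let $w$ be the mean penalty plus cost per slot of the plan that minimizes this sum offline in each two-slot round. An online two-slot round has conditional mean at least $2(w+\delta)$, where $\delta=(\sqrt6-\sqrt2-1)/16>0.0022$. Since $w-\sigma/2$ does not depend on $\sigma$, a one-slot round costs at least $w+\delta$ when $\sigma$ is large. So every online algorithm has expected penalty plus cost at least $(w+\delta)T-\mathcal O(1)$.

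Let $b$ exceed the plan's mean cost per slot by $10^{-4}$. The plan processes at least 4 samples whenever the price is positive, so $b>\sigma/2+1/8$. The fallback costs at most $\sigma/2+1/16$ per slot, so Assumption 2 holds. Subtracting the budget and using (15) gives regret at least $(\delta-10^{-4})T-\mathcal O(1)$. ∎

### D. Proof of Lemma 2

We must show that $\mathcal E(x,z)\le\tau\varsigma$ for every feasible $z$.

*Proximal rule.* We have $\partial_H\Delta_u(H,M)=-[R_u'(M)-R_u'(H)]^+$, which is continuous and nondecreasing in $H$. Let $\nu_{u,j}$ be the multipliers of Lemma 1(ii) for the sequence $H_u(x)$. First-order optimality in (11) gives

$$\lambda\big[c_j(x_j)-c_j(z_j)\big]\le\sum_u\nu_{u,j}\big[H_u(x_j)-H_u(z_j)\big].$$

Substitute this into (12) and apply (7) to each node. The result is $\mathcal E(x,z)\le\tau\sum_u\kappa_u$.

*Minimax rule.* We use Fan's minimax theorem [21] in the following form. If $\mathcal G$ is a convex family of continuous convex functions on a nonempty compact convex set, then $\min_x\sup_{f\in\mathcal G}f(x)=\sup_{f\in\mathcal G}\min_xf(x)$.

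The value of a $j$-scenario is continuous and convex in $x_j$. Two scenarios can be mixed by a coin, which is included in $\mathcal F_{j+1}$ if $j<\tau$. The value of the mixture is the corresponding convex combination. Fan's theorem therefore applies.

For a fixed $j$-scenario, choose $x_j=\mathbb E z_j\in\mathcal X_j$. The resulting value is that of a $(j-1)$-scenario in which $\mathcal F_j$ is trivial and $\omega_j$ is deterministic. Hence $\min_{x_j}\Gamma_j\le\Gamma_{j-1}$. Along the run,

$$\max_z\mathcal E(x,z)=\Gamma_\tau\le\Gamma_0.$$

In a 0-scenario, $c_j$ is linear and $\mathcal F_j$-measurable, so the cost terms in (12) have mean zero. Also $H_u(x_j)=\mathbb E[H_u(z_j)\mid\mathcal F_j]$, so each node gives a forecasting model. Thus $\Gamma_0\le\tau\varsigma_{\alpha,\tau}\le\tau\varsigma_{\alpha,\bar\tau}$.

Finally, the rule can be chosen measurably. Grouping scenarios by their finite sample space and filtration expresses $\Gamma_j$ as a countable supremum of semialgebraic functions. So it is Borel, and it is lower semicontinuous in $x_j$. Such a function on a Borel set with nonempty compact sections has a Borel minimizer [22]. The same selection theorem applies to (11). ∎

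### E. Proof of Theorem 2

By Lemma 2, the rule has slack $\varsigma\in[0,G]$. Each summand of $L_I^\alpha$ has absolute value at most $3B$. Each $W_I$ is concave and $\bar c|I|$-Lipschitz.

*1) Budget.* At $s=0$ the algorithm does not switch, because $T\ge3\bar\tau\bar c/\xi$. Let $s$ be the last round start at which it does not switch. That round costs at most $\bar\tau\bar c$. Any later fallback has at most two partial rounds, and its full rounds cost at most $(b-\xi)(T-s)$ in total. The total cost is thus at most $C_s+(b-\xi)(T-s)+3\bar\tau\bar c\le bT$.

*2) Removing the fallback.* From now on, consider the run without Step 1, continued until its last round ends at $T'\in[T,T+\bar\tau)$. Let $P'$ be its penalty, and let $Z=\max_{k\ge0}\sum_{l\le k}y_l$. The two runs agree until the switch. If the switch occurs at $s$, then $\xi(T-s)\le Z+3\bar\tau\bar c$. So the true penalty is at most $P'+\bar\lambda Z+3\bar\tau B$.

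For every $\ell\in[0,\bar\lambda]$, nonexpansiveness of the projection in (10) gives

$$(\ell-\lambda_k)y_k\le\frac V2\big[(\lambda_k-\ell)^2-(\lambda_{k+1}-\ell)^2\big]+\frac{y_k^2}{2V}.$$

Sum this with $\ell=\bar\lambda$ up to the index attaining $Z$, and with $\ell=0$ afterwards. Since $\sum_ky_k^2\le\bar c^2\bar\tau T'$, we obtain $\bar\lambda Z\le\sum_k\lambda_ky_k+\mathcal O(B\sqrt{m\bar\tau T})$. Now $P'+\sum_k\lambda_ky_k=\sum_kL^1_{I_k}(x,\lambda_k)$. By (13), the true penalty satisfies

$$\sum_{t\le T}p(t)\le\sum_kW_{I_k}(\lambda_k)+\varsigma T+\mathcal O(B\sqrt{m\bar\tau T}).\tag{16}$$

*3) Estimation.* Call an interval of the $m\tau$-grid a *$\tau$-frame*. For each frame, sum $W_I$ over its $m$ intervals of the $\tau$-grid. By Assumption 1, these sums are i.i.d. random functions of $\lambda$. Denote their mean by $m\tau\,w_\tau(\lambda)$. With $\lambda$ ranging over $[0,\bar\lambda]$, put

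$$v_\tau=\max_\lambda w_\tau(\lambda),\qquad v^*=\min_\tau v_\tau,\qquad \varepsilon_n=\max_{\tau,\lambda}|S_{\tau,n}(\lambda)-nw_\tau(\lambda)|.$$

We claim that

$$\mathbb E\,\varepsilon_n=\mathcal O\Big(B\sqrt{m\bar\tau n\log(2\bar\tau)}\Big).\tag{17}$$

At most $\min\{n,m\bar\tau\}\le\sqrt{m\bar\tau n}$ slots lie outside complete frames, and each contributes $\mathcal O(B)$. Let $f_\tau(\lambda)$ be the centered sum over complete frames, with right derivative $f'_\tau$. Then

$$\max_{\tau,\lambda}|f_\tau(\lambda)|\le\max_\tau|f_\tau(0)|+\int_0^{\bar\lambda}\max_\tau|f'_\tau(\lambda)|\,d\lambda.$$

Both $f_\tau(0)$ and $\bar\lambda f'_\tau(\lambda)$ are sums of at most $n/(m\tau)$ independent centered terms of size $\mathcal O(m\tau B)$. Hoeffding's inequality and a union bound over $\tau$ bound the expectation of each maximum by the right side of (17). This proves the claim.

*4) Offline optimum.* For a budget-feasible plan with period $\tau$ and any $\lambda\in[0,\bar\lambda]$,

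$$\sum_tp_\alpha(t)\ge\sum_t\big[p_\alpha(t)+\lambda(c(t)-b)\big]\ge S_{\tau,T}(\lambda)-\bar\tau B.$$

Consequently,

$$\mathrm{OPT}_\alpha\ge Tv^*-\varepsilon_T-\bar\tau B.\tag{18}$$

*5) Online run.* Fix a power of two $n<T$, and write $\hat\tau=\hat\tau_n$. By (9), $n(v_{\hat\tau}-v^*)\le2\varepsilon_n$. By Step 2 of the algorithm, every $\hat\tau$-frame contained in $(n+\bar\tau,\min\{2n,T\}]$ consists of $m$ rounds on the $\hat\tau$-grid.

The inputs in such a frame are independent of the earlier inputs, which determine $\hat\tau$ and the frame's initial price. Within the frame, the price moves by at most $m\bar\tau\bar c/V$. So the conditional mean of the frame's sum of $W_{I_k}(\lambda_k)$ is at most

$$m\hat\tau\Big(v_{\hat\tau}+\frac{m\bar\tau\bar c^2}V\Big)=m\hat\tau\Big(v_{\hat\tau}+B\sqrt{m\bar\tau/T}\Big).$$

These frames miss at most $\min\{n,3m\bar\tau\}$ slots of $(n,\min\{2n,T\}]$. The missed slots, the first slot, and the slots after $T$ contribute $\mathcal O(B)$ each. Summing over powers of two gives

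$$\mathbb E\sum_kW_{I_k}(\lambda_k)\le Tv^*+\sum_n\Big[2\,\mathbb E\,\varepsilon_n+\mathcal O(B\sqrt{m\bar\tau n})\Big]+\mathcal O(B\sqrt{m\bar\tau T}).$$

By (17), the sum over $n$ is dominated by a geometric series. Combining this with (16) and (18) proves (14). The two special cases follow from Theorem 1(b) and $\mathrm{OPT}_2\le2\,\mathrm{OPT}_1$. ∎

### F. Proof of Theorem 3

*1) Prices.* Let $\tau=\bar\tau$. For each node, choose a forecasting model within $\epsilon/(2U)$ of the supremum in (3). Take the independent product of these models. This gives one filtration $(\mathcal F_j)$ and an array $Y=(Y_{u,j})$ with forecast $\hat Y$. Writing $F(H)=\sum_uF_{g_u}(H_u)$, we have

$$\mathbb E\big[F(\hat Y)-\alpha F(Y)\big]\ge\tau(\varsigma_{\alpha,\tau}-\epsilon/2).\tag{19}$$

Let $\zeta\le0$ be a subgradient of $F$ at $\hat Y$. Define the adapted prices $\nu_{u,j}=-\mathbb E[\zeta_{u,j}\mid\mathcal F_j]\ge0$. For every adapted array $H$, convexity gives $\mathbb EF(H)\ge\mathbb EF(\hat Y)-\mathbb E\langle\nu,H-\hat Y\rangle$. Also $\mathbb E\langle\nu,\hat Y\rangle=\mathbb E\langle\nu,Y\rangle$. Therefore, with $a$ subtracted entrywise,

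$$\mathbb E\big[F(H)+\langle\nu,H-a\rangle\big]\ge\mathbb E\big[F(\hat Y)+\langle\nu,Y-a\rangle\big].\tag{20}$$

*2) Instance.* Use an independent copy of the product model in each block of $\tau$ slots. In slot $j$ of a block, node $u$ has processing price $\nu_{u,j}$. Data sizes and capacities are constants, large enough to make every value of $Y$ feasible.

Let $A$ be the largest possible value of $a\sum_{u,j}\nu_{u,j}$. Aggregation costs $A-a\sum_{u,j}\nu_{u,j}$ in the last slot of a block, and $A+\tau\bar p$ in every other slot. A block played as one round with batches $H$ then costs $A+\langle\nu,H-a\rangle$. Set

$$b\tau=A+\mathbb E\langle\nu,Y-a\rangle+\epsilon\tau/2.$$

The fallback costs exactly $A$ per round, so Assumption 2 holds with $\xi=\epsilon/2$.

*3) Online algorithms.* Put $d=\sum_{j\le\tau}d_j$. In every block, the penalty plus cost is at least

$$F(H)+d+A+\langle\nu,H-a\rangle,$$

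where $H$ is the array of batches processed in the block. Indeed, if no round ends before the last slot, the block is exactly one round, because rounds have at most $\tau$ slots. Equality then holds. Otherwise an early aggregation costs $A+\tau\bar p\ge A+F(H)+d$, and processing costs $\langle\nu,H\rangle$.

Conditional on the earlier blocks and the algorithm's random seed, $H$ is adapted. Apply (20), sum over complete blocks, and subtract the expected cost, which is at most $bT$. This gives

$$\mathbb E\sum_tp(t)\ge\frac T\tau\big(\mathbb EF(\hat Y)+d\big)-\frac{\epsilon T}2-\mathcal O(1).$$

*4) Offline optimum.* The plan $H=Y$ on the $\tau$-grid has mean cost $b-\epsilon/2$ per slot. Whenever it meets the budget, it is a candidate in the minimum defining $\mathrm{OPT}_\alpha$. By (15),

$$\mathbb E\,\mathrm{OPT}_\alpha\le\frac T\tau\big(\alpha\,\mathbb EF(Y)+d\big)+\mathcal O(1).$$

Subtracting and using (19) completes the proof. ∎
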